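# The Rate–Exponent Region of Memoryless Quantization With Feedback: 0.394 Bit on Average Attains the Chernoff Exponent at a Known Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**—A node quantizes i.i.d. observations one at a time for a fusion center, which tests between two distributions whose relative entropies are finite in both directions. The center may select the quantizers through feedback, and the average entropy of the messages is constrained under each hypothesis. We determine the exact region of the two rates and the two positive error exponents. The least rate is given by reverse water-filling over time, and it is finite even for the exponents of the unquantized test. Without feedback, no finite rate attains these exponents if the likelihood ratio has no atoms. When the number of samples is known in advance, 0.394 bit per sample attains the unquantized Chernoff exponent for every such pair of distributions, and no constant below 1/3 bit does.

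## I. INTRODUCTION

In many sensing systems the two directions of communication have very different costs. Battery-powered sensors along a pipeline must save every bit they transmit, while their base station can broadcast an instruction cheaply. A missed leak and a needless shutdown are both expensive, so both errors should be rare. We ask how many bits the sensors must send, on average, to meet two prescribed error exponents.

The information-theoretic study of rate-limited testing goes back to Ahlswede and Csiszár [1], who compress long blocks. İnan, Kayaalp, Sayed and Telatar [2] instead quantize each sample separately, and limit the average entropy of the messages under the null hypothesis. They characterize the best type-II exponent $\theta^*(R)$ under vanishing type-I error. For regular log-likelihood ratios (LLRs), they show that coming within $\delta$ of the unquantized exponent costs $\frac12\log(1/\delta)+O(1)$ nats per sample. The unquantized performance thus requires an infinite rate.

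The decentralized detection literature usually fixes the message alphabet [3]. No fixed alphabet retains even a fixed fraction of the squared Hellinger distance for all pairs of distributions [4]. Moreover, choosing each quantizer from the earlier messages does not improve the exponents of a fixed-length binary test [5]–[7]. Adaptation does help when the sample size is random [8], also under average budgets [9], and in change detection [10]. The idea of spending extra resources on rare events appears in almost-fixed-length testing [11] and in feedback coding with an average energy constraint [12]. We use that idea while keeping the sample size fixed.

We add feedback to the model of [2] and require both errors to decay exponentially. Assuming that both relative entropies are finite, we obtain three results.

(i) We find the exact region of rates and exponents, both when the horizon is known and when it is not (Theorem 1). The converse covers arbitrary feedback, whereas the optimal scheme uses one feedback bit and at most one alarm.

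(ii) We show that a quantizer can retain, as relative entropy, any Rényi divergence of order below one, at a rate that depends only on the order (Theorem 2).

(iii) We deduce that, at a known horizon, the worst-case rate needed for the full Chernoff exponent lies between 1/3 and 0.394 bit per sample (Theorem 3). The upper bound holds per node for any number of independent nodes (Theorem 4).

*Notation:* We write $S^k=(S_1,\dots,S_k)$. Subscripts in $E_P$ and $H_P$ indicate the law of the observations. Logarithms are natural, and rates are in nats unless bits are specified.

## II. PROBLEM FORMULATION

A node observes i.i.d. samples $X_1,X_2,\dots$, with law $P$ under $\mathcal H_0$ and $Q$ under $\mathcal H_1$. We assume throughout that $P\ne Q$, and that $D:=D(P\|Q)$ and $D(Q\|P)$ are finite. Let $L_t:=\log\frac{dP}{dQ}(X_t)$, and let $L$ be a generic copy.

A *quantizer* is a measurable function $f:\mathbb R\to\mathbb R$ with finitely many values. Let $P_f,Q_f$ be the laws of $f(L)$. Write $H(f)$ for the entropy of $P_f$, and put $d(f):=D(P_f\|Q_f)$.

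In a *scheme with horizon $n$*, the node sends the score $S_t=f_t(L_t)$ for $t=1,\dots,n$. The center selects $f_t$ as a function of $S^{t-1}$, and decides on the basis of $S^n$. Let $\alpha_n,\beta_n$ be its type-I and type-II error probabilities. The rate under $\mathcal H_0$ is

$$\frac1nH_P(S^n)=\frac1n\sum_{t=1}^nE_P[H(f_t)].\tag{1}$$

Without feedback the $f_t$ are deterministic, and (1) is the rate used in [2].

**Definition 1.** Let $\gamma,\theta>0$. The tuple $(R_0,R_1,\gamma,\theta)$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some scheme with horizon $n$ satisfies

(a) $H_P(S^n)\le n(R_0+\epsilon)$ and $H_Q(S^n)\le n(R_1+\epsilon)$,

(b) $\alpha_n\le e^{-n(\gamma-\epsilon)}$,

(c) $\beta_n\le e^{-n(\theta-\epsilon)}$.

It is *anytime achievable* if, for each $\epsilon$, the rule selecting the quantizers can be taken independent of $n$.

**Remark 1.** As in [2], rate means entropy. A symbol can be sent with a one-to-one binary code whose expected length is at most its entropy [13]. The constraints are on averages only, and the alphabets may grow as $\epsilon\to0$.

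Our results are expressed through the function

$$R^*(x):=\inf\Big\{\sum_j\pi_jH(f_j):\ \sum_j\pi_jd(f_j)\ge x\Big\},\tag{2}$$

where the infimum is over finite families of quantizers with probability weights $\pi_j$. By [2, Theorem 1], this is the generalized inverse of $\theta^*$. It is convex and non-decreasing, and vanishes for $x\le0$. Since $\sup_fd(f)=D$, it is finite and continuous for $x<D$.

## III. PERFORMANCE TRADEOFFS WITH FEEDBACK

### A. The unquantized benchmark

For $0\le\tau\le1$, let $\psi(\tau):=-\log E_P[e^{-\tau L}]$ and $dM_\tau:=e^{\psi(\tau)-\tau L}dP$. Thus $M_0=P$ and $M_1=Q$. The function $\psi$ is strictly concave and continuously differentiable, and vanishes at both endpoints. Put

$$\gamma_\tau:=D(M_\tau\|P)=\psi(\tau)-\tau\psi'(\tau),\qquad \theta_\tau:=D(M_\tau\|Q)=\psi(\tau)+(1-\tau)\psi'(\tau).$$

The first is strictly increasing and the second is strictly decreasing. Without quantization, positive exponents $(\gamma,\theta)$ are achievable if and only if [14], [15]

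$$\gamma\le\gamma_\tau\ \text{ and }\ \theta\le\theta_\tau\quad\text{for some }\tau\in(0,1).\tag{3}$$

The Rényi divergence of order $1-\tau$ is $\Delta_\tau:=\psi(\tau)/\tau$. It decreases strictly from $D$ to $0$.

Fix $\gamma>0$. For an elapsed fraction $s\in[0,1]$ of the horizon, define

$$\tau(s):=\max\{\tau\in[0,1]:(1-s)\gamma_\tau\le\gamma\},\qquad w(s):=\Delta_{\tau(s)},\qquad W(s):=\int_s^1w.$$

The function $w$ is continuous and non-increasing, with $w(0)<D$ and $w(1)=0$.

**Lemma 1.** *For every $s\in[0,1]$,*

$$W(s)=(1-s)\Delta_{\tau(s)}-\frac{1-\tau(s)}{\tau(s)}\,\gamma=(1-s)\theta_{\tau(s)}.\tag{4}$$

*Proof:* The derivative of $(1-s)\Delta_\tau-\frac{1-\tau}{\tau}\gamma$ in $\tau$ is $(\gamma-(1-s)\gamma_\tau)/\tau^2$. Hence the middle term of (4) is the maximum of this expression over $\tau\in(0,1]$. As a function of $s$, it is therefore convex with subgradient $-w(s)$. It vanishes at $s=1$, which proves the first equality.

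The second equality is trivial if $\tau(s)=1$. Otherwise it follows from $\gamma=(1-s)\gamma_{\tau(s)}$ and $\theta_\tau=\Delta_\tau-\frac{1-\tau}\tau\gamma_\tau$. ∎

Thus $W(s)$ is the type-II exponent that the remaining samples could supply, if unquantized, at type-I exponent $\gamma$. Condition (3) is equivalent to $\theta\le W(0)$.

### B. The achievable region

Under (3), there is a unique water level $\kappa\in(0,w(0)]$ such that

$$\int_0^1\min\{\kappa,w(s)\}\,ds=\theta.\tag{5}$$

Define

$$\rho_{P,Q}(\gamma,\theta):=\int_0^1R^*\big(\min\{\kappa,w(s)\}\big)\,ds,\qquad \bar\rho_{P,Q}(\gamma,\theta):=R^*(\kappa).\tag{6}$$

**Theorem 1.** *Let $\gamma,\theta>0$.*

*(i) The tuple $(R_0,R_1,\gamma,\theta)$ is achievable if and only if (3) holds and*

$$R_0\ge\rho_{P,Q}(\gamma,\theta),\qquad R_1\ge\rho_{Q,P}(\theta,\gamma).$$

*(ii) It is anytime achievable if and only if the same conditions hold with $\bar\rho$ in place of $\rho$.*

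*Proof:* See Appendices A and B. ∎

The optimal scheme first makes a tentative decision. Suppose it is $\mathcal H_0$. At time $sn$ the node then delivers $\min\{\kappa,w(s)\}$ nats of evidence per sample. This keeps the accumulated evidence, plus what the remaining samples could supply, at or above $\theta$. If the sum of the scores falls behind schedule, the center raises an alarm and the node switches to a fine quantizer. Alarms are rare under $\mathcal H_0$, so they cost no rate in the limit.

Since $\kappa<D$, the rates (6) are finite even on the boundary of (3). Feedback is essential for this.

**Proposition 1.** *If the law of $L$ has no atoms, then without feedback no pair $(\gamma_\tau,\theta_\tau)$ with $0<\tau<1$ is achievable at a finite $R_0$.*

*Proof:* See Appendix C. ∎

**Remark 2.** If (b) is weakened to $\alpha_n\to0$, Lemma 3 in Appendix A remains valid at $s=1$, with the same proof. Jensen's inequality then gives $R_0\ge R^*(\theta)$ for $\theta<D$. Feedback therefore cannot improve the curve of [2] under vanishing type-I error. Its benefit appears only when both errors decay exponentially.

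## IV. A DISTRIBUTION-FREE BOUND ON $R^*$

On the boundary of (3), formula (6) evaluates $R^*$ at Rényi divergences. These values can be bounded without reference to $P$ and $Q$.

**Theorem 2.** *For $0<\tau<1$,*

$$R^*(\Delta_\tau)\le c(\tau):=\begin{cases}\frac12\log\frac{\pi e}{6\tau},&\tau\le\frac12,\\[3pt] \frac12\log\frac{\pi e}{6}+(1-\tau)\log2,&\tau>\frac12.\end{cases}\tag{7}$$

*Proof:* See Appendix D. ∎

The proof combines the Lagrangian form of entropy-constrained quantization [16] with a random lattice shift, as in [17]. The lattice is placed on a suitable power of the likelihood ratio.

**Remark 3.** For a Gaussian LLR, $\Delta_\tau=(1-\tau)D$. Then (7) gives $R^*(D-\delta)\le\frac12\log\frac{\pi eD}{6\delta}$ for all $0<\delta\le D/2$. The lower bound of [2] is $\frac12\log(D/\delta)-o(1)$ as $\delta\to0$. The difference tends to 0.255 bit, the classical high-resolution constant of Gish and Pierce [18], compared with the 1.047 bits obtained in [2].

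**Corollary 1.** *For $0<\tau<1$,*

$$\bar\rho_{P,Q}(\gamma_\tau,\theta_\tau)\le c(\tau),\qquad \rho_{P,Q}(\gamma_\tau,\theta_\tau)\le\frac{\theta_\tau}{\Delta_\tau}\,c(\tau).$$

*Proof:* Here $\kappa=w(0)=\Delta_\tau$, which gives the first bound. Convexity and $R^*(0)=0$ give $R^*(w(s))\le w(s)R^*(\Delta_\tau)/\Delta_\tau$. Integrate, using $\int_0^1w=\theta_\tau$. ∎

## V. THE CHERNOFF REGIME

Let $\tau^*$ maximize $\psi$. The Chernoff exponent $C:=\psi(\tau^*)=\gamma_{\tau^*}=\theta_{\tau^*}$ is the best exponent of the Bayesian error probability with unquantized data.

**Theorem 3.** *Let $\zeta:=\frac12\log_2(\pi e/6)$. With rates in bits, and the supremum taken over all pairs allowed in Section II,*

$$\frac13\ \le\ \sup_{P,Q}\rho_{P,Q}(C,C)\ \le\ \frac{(1+\zeta)^2}{4}\ <\ 0.394.\tag{8}$$

*In particular, with feedback and a known horizon, the exponents $(C,C)$ are achievable at 0.394 bit per sample under both hypotheses.*

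*Proof:* Since $C/\Delta_{\tau^*}=\tau^*$, Corollary 1 gives $\rho_{P,Q}(C,C)\le\tau^*c(\tau^*)$. The function $\tau c(\tau)$ increases on $(0,\frac12]$, because $\frac12<\frac\pi6$. On $[\frac12,1)$ it equals $\tau(1+\zeta-\tau)$ bits, which is at most $(1+\zeta)^2/4$. The same bound holds with $P$ and $Q$ exchanged.

For the lower bound, let $P$ be uniform on $[-1,1]$ and let $\frac{dQ}{dP}(x)=1+\eta x$, with $0<\eta<1$. Take a quantizer $f$ with cell probabilities $p_j$, and put $V:=E_P[X\mid f(L)]$. A cell of probability $p$ has conditional variance at least $p^2/3$. Since $E_P[V]=0$ and $|V|\le1$,

$$d(f)=-E_P\log(1+\eta V)\le\frac{\eta^2E_P[V^2]}{2(1-\eta)}\le\frac{\eta^2}{6(1-\eta)}\Big(1-\sum_jp_j^3\Big).$$

Splitting a cell of mass $p$ in proportions $u$ and $1-u$ raises $1-\sum_jp_j^3$ by $3p^3u(1-u)$. It raises the entropy by $p\,h_2(u)\ge4pu(1-u)$ bits, where $h_2$ is the binary entropy. Hence $1-\sum_jp_j^3\le\frac34H(f)$ with $H$ in bits, as is known for the uniform source [19].

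It follows that $R^*(x)\ge8(1-\eta)x/\eta^2$ bits. Also $C\ge\psi(\frac12)=\eta^2/24+O(\eta^3)$. By (5), (6) and Jensen's inequality,

$$\rho_{P,Q}(C,C)\ge R^*(C)\ge\tfrac13-O(\eta)\ \text{ bits}.$$

Let $\eta\to0$. ∎

For example, a Gaussian shift has $\tau^*=\frac12$, $C=D/4$ and $w(s)=D\big(1-\frac1{2\sqrt{1-s}}\big)^+$. The node begins by delivering half of the available divergence. Unless an alarm occurs, it is silent during the last quarter of the horizon. If the horizon is unknown, Corollary 1 shows that 0.755 bit suffices at every signal-to-noise ratio.

## VI. MULTIPLE-NODE CASE

Consider $m$ nodes whose observations are independent under each hypothesis, with each pair $P^{(i)},Q^{(i)}$ as in Section II. The center broadcasts its feedback. The rate of node $i$ is the time average of the entropy of $S^{(i)}_t$ given all scores sent before time $t$. For the joint observation, $\psi=\sum_i\psi^{(i)}$ and $\Delta_\tau=\sum_i\Delta^{(i)}_\tau$. Let $\tau^*$, $C$ and $W$ refer to this joint observation.

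**Theorem 4.** *With feedback and a known horizon, the centralized exponents $(C,C)$ are achievable while every node has rate at most 0.394 bit under both hypotheses.*

*Proof:* Give node $i$ the profile $v^{(i)}(s):=\Delta^{(i)}_{\tau^*}\mathbf 1\{s\le\tau^*\}$. By Theorem 2, its rate is at most $\tau^*c(\tau^*)$, which is below 0.394 bit. The accumulated evidence of all nodes is $G(s)=\min\{s\Delta_{\tau^*},C\}$. For $\gamma=\theta=C$,

$$\theta-W(s)=\int_0^sw\le G(s).$$

Apply Steps 1 and 2 of Appendix B at each node, with $\epsilon/m$ in place of $\epsilon$. Steps 3–5 then apply to the sum of all scores, because they require only that $G$ be Lipschitz with $G(0)=0$ and $G\ge\theta-W$. The scheme for $\mathcal H_1$ is symmetric, with $1-\tau^*$ in place of $\tau^*$. ∎

Each profile depends on the other nodes' statistics only through the single number $\tau^*$.

## VII. CONCLUSION AND DISCUSSION

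We have determined how far feedback improves memoryless quantization under average entropy constraints. It does not change the curve $\theta^*$ of [2] under vanishing type-I error. When both exponents are positive, that curve determines the least rate through (6), and the loss due to quantization disappears at a finite rate.

We have not closed the gap between 1/3 and 0.394 in (8). Our scheme also relies on rare periods of fine quantization, and the region under an additional limit on the alphabet size remains to be found.

## APPENDIX A: CONVERSE FOR THEOREM 1

Suppose the decision is a function of $Y$, whose laws under the hypotheses are $P_Y,Q_Y$. Let $M_Y$ be a third law. Splitting according to the decision gives

$$M_Y\Big(\log\frac{dM_Y}{dP_Y}\le a,\ \log\frac{dM_Y}{dQ_Y}\le b\Big)\le e^a\alpha_n+e^b\beta_n.\tag{9}$$

**Lemma 2.** *Let $M,N\in\{M_\tau:0\le\tau\le1\}$. Uniformly over schemes and $k\le n$,*

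$$E_M\Big|\log\frac{M(S^k)}{N(S^k)}-\sum_{t\le k}D(M_{f_t}\|N_{f_t})\Big|=o(n).$$

*Proof:* The variable $Z:=\log\frac{dM}{dN}$ is $M$-integrable. Let $Z_f:=\log\frac{M_f}{N_f}(f(L))$, so that $e^{-Z_f}=E_M[e^{-Z}\mid f(L)]$. Jensen's and Markov's inequalities give $Z_f\le E_M[Z\mid f(L)]$ and $M(Z_f<-a)\le e^{-a}$. The family $\{Z_f\}$ is therefore uniformly integrable.

Given $\eta>0$, choose $a$ such that $E_M[|Z_f|\mathbf 1\{|Z_f|>a\}]\le\eta$ for all $f$. The quantity in the lemma is the sum of the conditionally centered variables $Z_{f_t}$. Truncating at $a$ and using the orthogonality of martingale differences bounds its mean absolute value by $a\sqrt n+2\eta n$. ∎

**Lemma 3.** *Suppose $\alpha_n\le e^{-n(\gamma-o(1))}$ and $\beta_n\le e^{-n(\theta-o(1))}$. For every $\epsilon>0$, with $P$-probability tending to one,*

$$\frac1n\sum_{t\le sn}d(f_t)\ge\theta-W(s)-\epsilon\quad\text{for all }s\in[0,1].\tag{10}$$

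*Proof:* The left side is monotone in $s$ and $W$ is continuous, so it suffices to treat a fixed $s$. Let $k=\lfloor sn\rfloor$, and let $\mathcal B_n$ be the event that (10) fails at $s$. By (4), we can choose $\tau$ slightly below $\tau(s)$ so that

$$(1-s)\gamma_\tau<\gamma,\qquad(1-s)\theta_\tau<W(s)+\epsilon/2.$$

Draw the first $k$ samples from $P$ and the others from $M_\tau$. This does not change the probability of $\mathcal B_n$. Let $M_Y$ be the resulting law of $Y:=(S^k,X_{k+1},\dots,X_n)$, which determines the decision. By Lemma 2 and the law of large numbers, up to terms that vanish in $M_Y$-probability,

$$\frac1n\log\frac{dM_Y}{dP_Y}=(1-s)\gamma_\tau,\qquad\frac1n\log\frac{dM_Y}{dQ_Y}=\frac1n\sum_{t\le k}d(f_t)+(1-s)\theta_\tau.$$

On $\mathcal B_n$, the last expression is below $\theta-\epsilon/2$. Thus, for some $\eta>0$, (9) gives

$$P(\mathcal B_n)\le o(1)+e^{n(\gamma-\eta)}\alpha_n+e^{n(\theta-\eta)}\beta_n\to0.\qquad∎$$

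*Part (i).* Let $\epsilon$ in Definition 1 tend to zero slowly with $n$, so that Lemma 3 applies. The case $s=0$ gives $\theta\le W(0)$, which is (3).

Put $v:=\min\{\kappa,w\}$, and choose $s_0$ with $w(s_0)=\kappa$. By (5),

$$G(s):=\int_0^sv\ \ge\ \theta-W(s),\quad\text{with equality for }s\ge s_0.\tag{11}$$

Let $x(s):=d(f_{\lceil sn\rceil})$. On the event (10), we have $\int_0^s(x-v)\ge-\epsilon$ for all $s\ge s_0$.

Let $\lambda(s)$ be the right derivative of $R^*$ at $v(s)$. It is finite, non-negative, non-increasing, and constant on $[0,s_0]$. For $0\le u<\lambda(0)$, the set $\{\lambda>u\}$ is thus an interval from $0$ to some $s_u\ge s_0$. On the event (10), convexity gives

$$\begin{aligned}\frac1n\sum_tH(f_t)\ge\int_0^1R^*(x(s))\,ds&\ge\rho_{P,Q}+\int_0^1\lambda\,(x-v)\,ds\\&=\rho_{P,Q}+\int_0^{\lambda(0)}\!\!\int_0^{s_u}(x-v)\,ds\,du\ \ge\ \rho_{P,Q}-\epsilon\lambda(0).\end{aligned}$$

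Take expectations, use (1), and let $n\to\infty$ and then $\epsilon\to0$. This gives $R_0\ge\rho_{P,Q}(\gamma,\theta)$.

*Part (ii).* The rule no longer depends on the horizon. Letting $\epsilon\to0$ slowly enough, we may therefore also assume $H_P(S^k)\le k(R_0+o(1))$ for all $k\ge\sqrt n$. Take $k=\lfloor sn\rfloor$ with $s>0$. Lemma 3 and Jensen's inequality give, for every $\epsilon>0$,

$$R_0\ge R^*\Big(\frac{\theta-W(s)-\epsilon}{s}\Big).$$

By (11), $(\theta-W(s))/s$ equals $\kappa$ at $s=s_0$ if $s_0>0$. If $s_0=0$, it tends to $\kappa$ as $s\downarrow0$. Hence $R_0\ge R^*(\kappa)$.

In both parts, exchanging the hypotheses gives the bound on $R_1$. ∎

## APPENDIX B: ACHIEVABILITY FOR THEOREM 1

Fix $\epsilon>0$, and let $v,G$ be as in (11). Label each quantizer cell $A$ of positive probability by $\log(P(A)/Q(A))$. If two labels coincide, the cells merge, which preserves $d$ and does not increase $H$. Then

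$$\Lambda_k:=\sum_{t\le k}S_t=\log\frac{P(S^k)}{Q(S^k)}.$$

All quantizers below come from a finite set independent of $n$. The scores and the alphabet sizes are therefore bounded.

*Step 1: The schedule.* Cut $[0,1]$ into $K>2D/\epsilon$ equal intervals. For each interval, evaluate $v$ at its right endpoint, and take a mixture within $\epsilon/2$ of the infimum (2) at that value. Use the quantizers of this mixture in consecutive blocks of the interval, with lengths proportional to their weights.

Since $v$ is non-increasing, the accumulated divergence falls short of $nG(k/n)$ by at most $2Dn/K+O(1)$. For large $n$, the resulting sequence $g_1,\dots,g_n$ satisfies

$$\sum_{t\le k}d(g_t)\ge nG(k/n)-n\epsilon\quad(k\le n),\qquad\sum_{t\le n}H(g_t)\le n\int_0^1R^*(v)+n\epsilon.\tag{12}$$

*Step 2: The fine quantizer.* There is a quantizer $g^\sharp$ such that

$$E_P\big[e^{-\tau g^\sharp(L)}\big]\le e^{-\psi(\tau)+\epsilon}\quad\text{for all }\tau\in[0,1].\tag{13}$$

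Indeed, cut $[-B,B]$ into intervals of length at most $\epsilon/2$, and make its complement one further cell. On the intervals, $|g^\sharp(L)-L|\le\epsilon/2$. The outer cell contributes at most $(P+Q)(|L|>B)$. Since $\psi\le C$, (13) holds for large $B$.

*Step 3: The alarm.* Let $T$ be the first $k$ with $\Lambda_k<nG(k/n)-2n\epsilon$, and let $T=n$ if there is none. Use $g_t$ for $t\le T$ and $g^\sharp$ afterwards.

By (12) and Kolmogorov's maximal inequality, $P(T<n)=O(1/n)$. For large $n$, the rate under $P$ is thus at most $\int_0^1R^*(v)+2\epsilon$. Since the scores are bounded and $G$ is Lipschitz, for large $n$ we also have, on every path,

$$\Lambda_T\ge nG(T/n)-3n\epsilon.\tag{14}$$

*Step 4: The errors.* Decide $\mathcal H_0$ if and only if $\Lambda_n\ge n(\theta-\gamma)$. Then

$$e^{n\gamma}\alpha_n+e^{n\theta}\beta_n=E_P\big[\min\{e^{n\gamma},e^{n\theta-\Lambda_n}\}\big].$$

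On $\{T=k\}$, put $s=k/n$ and $\tau=\tau(s)$, and use $\min\{a,b\}\le a^{1-\tau}b^\tau$. By (13) and (14), this event contributes at most

$$\exp\Big(n\big[(1-\tau)\gamma+\tau(\theta-G(s))-(1-s)\psi(\tau)+4\epsilon\big]\Big).$$

By (4), the bracket equals $\tau(\theta-G(s)-W(s))+4\epsilon$, which is at most $4\epsilon$ by (11). Summing over $k$,

$$e^{n\gamma}\alpha_n+e^{n\theta}\beta_n\le ne^{4n\epsilon}.\tag{15}$$

*Step 5: Both rate constraints.* Exchanging the hypotheses gives a second scheme that satisfies (15) and has the desired rate under $Q$. Send the signs of the first $n_0$ LLRs, and let the center feed back a tentative decision. Run the corresponding scheme on the remaining $n-n_0$ samples.

Both schemes meet the error bounds, so the tentative decision affects only the rates. It is wrong with arbitrarily small probability when $n_0$ is a large constant. As the alphabets are bounded, it then adds at most $\epsilon$ to either rate. Since $\epsilon$ is arbitrary, part (i) follows.

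*Step 6: Unknown horizon.* Use a periodic schedule with mean divergence at least $\kappa-\epsilon$ and mean entropy at most $R^*(\kappa)+\epsilon$. Raise the alarm at the first $k$ with $\Lambda_k<k(\kappa-2\epsilon)-b$. By the strong law of large numbers, the $P$-probability of ever doing so tends to zero as $b\to\infty$. Fix $b$ so large that alarms add at most $\epsilon$ to the rate.

This rule does not depend on $n$. Since $\kappa s\ge G(s)$, (14) holds for large $n$ with the alarm time capped at $n$. Steps 4 and 5 now prove part (ii). ∎

## APPENDIX C: PROOF OF PROPOSITION 1

If the rate is at most $R_0+\frac12$, then at least half of the $f_t$ have $H(f_t)\le2R_0+1$. Each such quantizer has a cell $A$ with $P(A)\ge p:=e^{-2R_0-1}$.

Choose $B$ with $P(|L|>B)\le p/4$. Since $L$ has no atoms, we can choose $h>0$ so that every interval of length $h$ has $P$-probability at most $p/4$. Then $A\cap[-B,B]$ contains two sets, each of $P$-probability at least $p/4$, that lie on opposite sides of an interval of length $h$. Each has probability at least $e^{-B}p/4$ under $Q$ and under $M_\tau$.

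Let $N\in\{P,Q\}$. The density $dM_\tau/dN$ differs between the two sets by a factor of at least $e^{h\min\{\tau,1-\tau\}}$. Hence the density of $M_\tau(\cdot\mid A)$ with respect to $N(\cdot\mid A)$ is bounded away from one on at least one of them. Pinsker's inequality and the chain rule give

$$D\big((M_\tau)_{f_t}\|N_{f_t}\big)\le D(M_\tau\|N)-\eta,$$

where $\eta>0$ does not depend on $t$ or $n$. For the remaining $t$, data processing gives the same bound without $\eta$.

Apply (9) to $Y=S^n$ with all samples drawn from $M_\tau$. By Lemma 2,

$$1-o(1)\le e^{n(\gamma_\tau-\eta/3)}\alpha_n+e^{n(\theta_\tau-\eta/3)}\beta_n.$$

This contradicts (b) and (c) when $\epsilon<\min\{\frac12,\eta/3\}$. ∎

## APPENDIX D: PROOF OF THEOREM 2

Expectations over the data are under $P$. Put $Y:=e^{\Delta_\tau-L}$ and $\phi(y):=(y^\tau-1)/\tau$. Then $Y$ is integrable and $E\phi(Y)=0$. For $\lambda>0$, define

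$$\Phi:=\inf_f\big\{H(f)+\lambda E\log E[Y\mid f(L)]\big\}=\inf_f\big\{H(f)+\lambda(\Delta_\tau-d(f))\big\}.$$

Choose $\lambda$ to be a subgradient of $R^*$ at $\Delta_\tau$. If it is zero, then $R^*(\Delta_\tau)=0$ and we are done. Otherwise $H(f)\ge R^*(d(f))$ gives $R^*(\Delta_\tau)\le\Phi$. It remains to prove $\Phi\le c(\tau)$.

### A. Quantizers from families of lines

For $z>0$, let $\ell_z(y)=a(z)y+b(z)$ be lines with $a(z)>0$ that are bounded below uniformly on $y>0$. Put $J(z):=b(z)+1+\log a(z)$. For a step $r>0$, let $z_j:=r(j+U)$ for $j\ge0$, where $U$ is uniform on $(0,1)$ and independent of $Y$. We claim that

$$\Phi\le\lambda E\big[\inf_j\ell_{z_j}(Y)\big]+\log\Big(\frac1r\int_0^\infty e^{-\lambda J(z)}dz\Big).\tag{16}$$

Fix $U$, and let $I\in\{0,\dots,N\}$ be the least index minimizing $\ell_{z_j}(Y)$. This defines a quantizer. From $\log y\le\ell_z(y)-J(z)$ and Gibbs' inequality,

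$$E\log E[Y\mid I]\le E[\ell_{z_I}(Y)-J(z_I)],\qquad H(I)\le\lambda EJ(z_I)+\log\sum_{j\ge0}e^{-\lambda J(z_j)}.$$

Add $\lambda$ times the first inequality to the second, and let $N\to\infty$ by monotone convergence. Averaging over $U$ and applying Jensen's inequality gives (16).

We need two integrals. Let $A(z):=\frac12(z^2-1)-\log z$ and $\tilde A(z):=\frac14(z-1/z)^2$. For $\mu>0$,

$$\int_0^\infty e^{-\mu A(z)}dz\le\sqrt{\pi/\mu},\qquad\int_0^\infty e^{-\mu\tilde A(z)}dz=\sqrt{\pi/\mu}.\tag{17}$$

The second is the Cauchy–Schlömilch integral. With $k=\mu/2$, the first is equivalent to $\Gamma(k+\frac12)\le\sqrt{2\pi}\,k^ke^{-k}$. The logarithm of the ratio of these two sides tends to zero as $k\to\infty$. Its derivative is $\int_0^\infty e^{-kt}\big(\frac1t-\frac1{2\sinh(t/2)}\big)dt>0$, which proves the inequality.

### B. The case $\tau\le1/2$

Put $\nu:=2(1-\tau)/\tau\ge2$. Take the tangent to $\phi$ at $z^{\nu+2}$,

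$$\ell_z(y)=z^{-\nu}y+\tfrac\nu2(z^2-1)-1,$$

for which $J=\nu A$.

**Lemma 4.** *If $z<z'$ and $\ell_z(y)=\ell_{z'}(y)$, then $\ell_z(y)-\phi(y)\le\frac{\nu}{4\tau}(z'-z)^2$.*

*Proof:* Scaling $(z,z',y)$ to $(qz,qz',q^{\nu+2}y)$ multiplies both sides by $q^2$. We may thus assume $z=e^{-u}$ and $z'=e^u$ with $u>0$. Then

$$y=\frac{\nu\sinh2u}{2\sinh\nu u},\qquad\ell_z(y)=\nu\sinh^2u+y\cosh\nu u-1.$$

Since $\phi(y)\ge\log y$ and $\nu/\tau=\nu+\nu^2/2$, it suffices to prove

$$F(\nu):=\frac{\nu\sinh2u}{2}\coth\nu u-1+\log\frac{2\sinh\nu u}{\nu\sinh2u}\ \le\ \frac{\nu^2}{2}\sinh^2u.\tag{18}$$

The expansions

$$x\coth x=1+2\sum_{k\ge1}\frac{x^2}{x^2+\pi^2k^2},\qquad\log\frac{\sinh x}{x}=\sum_{k\ge1}\log\Big(1+\frac{x^2}{\pi^2k^2}\Big)$$

show that $F$ is concave in $\nu^2$. The right side of (18) is linear in $\nu^2$, and the two sides agree at $\nu=2$. Moreover,

$$F'(2)=\sinh^2u+u\tanh u\le2\sinh^2u,$$

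and $2\sinh^2u$ is the derivative of the right side at $\nu=2$. Hence (18) holds for all $\nu\ge2$. ∎

For fixed $y$, the function $z\mapsto\ell_z(y)$ is strictly convex and diverges at $0$ and $\infty$. Its sublevel sets are nested intervals, one of each length. The interval of length $r$ contains exactly one $z_j$ almost surely, and this point is uniform in it. The smallest sublevel interval containing that point therefore has length uniform on $[0,r]$. Lemma 4 gives

$$E_U\big[\inf_j\ell_{z_j}(y)\big]\le\phi(y)+\frac{\nu r^2}{12\tau}\quad\text{for all }y>0.\tag{19}$$

By (16), (17) and (19),

$$\Phi\le\frac{\lambda\nu r^2}{12\tau}+\frac12\log\frac{\pi}{\lambda\nu r^2}.$$

Choosing $\lambda\nu r^2=6\tau$ yields $\Phi\le\frac12\log\frac{\pi e}{6\tau}$.

### C. The case $\tau>1/2$

For $0<\sigma<1$, put $\xi:=1-\sigma+\sigma y$ and

$$\phi_\sigma(y):=\frac2\sigma\big(\sqrt\xi-1\big),\qquad\ell_z(y):=\frac1\sigma\big(z^{-2}\xi+z^2-2\big).$$

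Inequality (19) for the parameter $\frac12$, evaluated at $\xi$, gives

$$E_U\big[\inf_j\ell_{z_j}(y)\big]\le\phi_\sigma(y)+\frac{r^2}{3\sigma}.$$

For these lines, $J=2A+\frac{4(1-\sigma)}{\sigma}\tilde A$. Hölder's inequality and (17) give

$$\int_0^\infty e^{-\lambda J(z)}dz\le\sqrt{\frac{\pi\sigma}{\lambda(4-2\sigma)}}.$$

Use (16) with $\lambda r^2=3\sigma/2$. Then

$$\Phi-\lambda E\phi_\sigma(Y)\le\frac12\log\frac{\pi e}{3(2-\sigma)}\le\frac12\log\frac{\pi e}{6}+\frac\sigma2\log2,\tag{20}$$

where the last step uses convexity in $\sigma$.

Now let $\sigma$ have the $\mathrm{Beta}(1-\tau,\tau-\frac12)$ law, whose mean is $2(1-\tau)$. Euler's beta integral gives $E_\sigma[(1-\sigma+\sigma y)^{-1/2}]=y^{\tau-1}$. Integrating from $1$ to $y$ gives $E_\sigma[\phi_\sigma(y)]=\phi(y)$.

Since $-2\le\phi_\sigma(y)\le y-1$, Fubini's theorem allows us to average (20) over $\sigma$. Using $E\phi(Y)=0$, we obtain $\Phi\le\frac12\log\frac{\pi e}6+(1-\tau)\log2$. ∎
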